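# An Exact Threshold for Convergence of the Iterates in Level Cutting-Plane Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**—The level cutting-plane method of Zabotin and Yarullin is known to converge to the solution set of a convex problem. We determine when it can be made to converge to a point. Let the dimension be $n\ge2$ and the optimal value be unknown. If the level parameters are bounded by a number less than $1-2^{1-n}$, then every deterministic rule for choosing the iterates and discarding cuts produces at least two limit points on some Lipschitz convex function. For a constant parameter of at least $1-2^{1-n}$, we give a rule that keeps all cuts and converges on every problem. For a constant parameter strictly greater than $1-2^{1-n}$, we prove that the classical level method, with all cuts kept, also converges on every problem. For the classical method only the threshold value itself remains undecided.

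## 1. INTRODUCTION

Level methods are a well-studied family of cutting methods [1–3]. They replace the objective function by a maximum of its linearizations and take the next point from a sublevel set of this model. A parameter $\lambda\in(0,1)$ places the level between a lower bound and the best value found. The classical method of Lemaréchal, Nemirovskii, and Nesterov [1] projects the previous point onto the sublevel set. Zabotin and Yarullin [3] allow any point of this set and allow cuts to be discarded from time to time. They prove convergence to the solution set whenever the parameters are bounded away from one.

It is natural to ask whether the freedom left in [3] can be used to obtain convergence to a single solution. If the optimal value is known, successive projections are Fejér monotone and converge. A conceptual level algorithm that converges to the solution nearest the starting point is given in [4]. In the methods of [1, 3], however, the level can fall below the optimal value, and Fejér monotonicity is lost. Nonconvergent trajectories have been constructed for the Frank–Wolfe method [5] and for the Nesterov flow, where a sharp threshold for the damping parameter is now known [6]. We know of no corresponding result for [1] or [3].

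We show that the answer changes at $\lambda=1-2^{1-n}$. Below this value, no deterministic choice of points and of discarded cuts guarantees convergence. Above it, the classical projection rule does.

Two ideas come from the work of Bansal, Böhm, Eliáš, Koumoutsos, and Umboh on nested convex bodies [7]. They showed that the centroids of ever thinner planar sets can oscillate, and they bounded movement by a recursion over coordinate hyperplanes. Our lower bound iterates such an oscillation through all dimensions, and Lemma 2 adapts their recursion. The last step in the proof of Theorem 3 is a standard quasi-Fejér argument [8].

## 2. PROBLEM SETTING

We consider the problem

$$\min\{f(x):x\in D\},\tag{1}$$

where $D\subset R_n$ is compact and convex and $f$ is convex on $R_n$. Its optimal value is $f^*$ and its solution set is $X^*$. The set $D$ and bounds $\alpha_0\le f^*\le\beta_{-1}$ are given. The function is accessed through an oracle that returns $f(x)$ and one subgradient at $x$, selected by the oracle.

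A *convex body* is a compact convex set with nonempty interior. The *width* of a set in a coordinate is the length of the range of that coordinate on the set.

## 3. THE CUTTING METHOD AND DISCUSSION

We recall the method of [3]. The cut at the iterate $x_j$ is $c_j(x)=f(x_j)+\langle a_j,x-x_j\rangle$, where $a_j$ is the subgradient returned. Let $J_i$ index the cuts stored at iteration $i$, and let $f_i=\max_{j\in J_i}c_j$. Initially $J_0=\varnothing$, $f_0=-\infty$, $\gamma_{-1}=\alpha_0$, $k=0$, and a tolerance $\varepsilon_0$ is chosen. Iteration $i$ is as follows.

1. Find a minimizer $y_i$ of $\max\{\gamma_{i-1},f_i\}$ over $D$, and let $\gamma_i$ be the minimum. Stop if $f(y_i)=\gamma_i$.

2. Choose $0<\lambda_i\le\overline\lambda<1$ and put
$$\beta_i=\min\{\beta_{-1},f(x_0),\dots,f(x_{i-1})\},\qquad l_i=(1-\lambda_i)\gamma_i+\lambda_i\beta_i,$$
$$U_i=\{x\in D:f_i(x)\le l_i\}.$$

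3. Choose $x_i\in U_i$.

4. If $f(x_i)-\gamma_i>\varepsilon_k$, put $J_{i+1}=J_i\cup\{i\}$. Otherwise put $z_k=x_i$, choose any $J_{i+1}\subset\{0,\dots,i\}$ containing $i$, choose $\varepsilon_{k+1}$, and increase $k$ by one.

As in [3], there are two regimes. *With discarding*, the tolerances satisfy $0<\varepsilon_k\to0$. *Without discarding*, all cuts are kept, and we write $z_k=x_k$. By [3, Theorems 2–4], an infinite run in either regime produces infinitely many points $z_k$, and

$$f(z_k)\to f^*,\qquad \gamma_i\uparrow f^*.\tag{2}$$

An *implementation* is a deterministic rule that makes all the free choices, in one of these regimes, from the given data and the oracle answers. It may remember everything and perform any computation. It may also make finitely many additional oracle calls per iteration, although the cuts and the numbers $\beta_i$ come only from the iterates. It *converges* on a problem if it stops or if $\{x_i\}$ has a limit. By (2), such a limit is a solution.

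**Remark 1.** Step 4 covers the specific updates proposed in [3]: a full reset, a return to an earlier model, and removal of the inactive cuts. The scheme in [3] formally also permits replacing the model by an arbitrary convex set containing $(x^*,f^*)$, $x^*\in X^*$. We do not consider that possibility.

**Remark 2.** The *classical level method* keeps all cuts, has $\lambda_i\equiv\lambda$, and takes for $x_i$ the Euclidean projection of $x_{i-1}$ onto $U_i$. In [1] there are no initial bounds. This corresponds to taking $\alpha_0$ and $\beta_{-1}$ so far from $f^*$ that they play no role for $i\ge1$.

We now describe the geometry behind the positive results. Suppose all cuts are kept and $\lambda_i\equiv\lambda=1-\theta$. The sets $P_i=\{x\in D:f_i(x)\le\beta_i\}$ decrease and contain $X^*$. By convexity,

$$\theta y_i+(1-\theta)P_i\subset U_i\subset P_i.\tag{3}$$

Call a subset $S$ of a compact convex set $P$ *$\tau$-deep* in $P$ if it meets $\tau y+(1-\tau)P$ for every $y\in P$. The following properties are immediate.

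- A $\tau$-deep set is $\tau'$-deep for all $0<\tau'\le\tau$.
- If a convex set $S$ is $\tau$-deep in $P$ and $S'$ is $\tau'$-deep in $S$, then $S'$ is $\tau\tau'$-deep in $P$.
- If a linear function has range $[a,b]$ on $P$, the section on which it equals $t$ is $\tau$-deep whenever $a+\tau(b-a)\le t\le b-\tau(b-a)$.

In particular, fixing a coordinate at the midpoint of its range gives a $1/2$-deep section. We call this *halving*. By (3), a set obtained from $P_i$ by $n-1$ halvings meets $U_i$ when $\theta\le2^{1-n}$. This leads to the following choice in step 3.

**The halving rule.** Obtain $S_i$ from $P_i$ by $n-1$ successive halvings. In each of them, reuse the coordinate from the corresponding halving of the preceding iteration if its current width is at least half the largest coordinate width. Otherwise, and at $i=0$, use a widest coordinate. Choose $w_i\in S_i\cap U_i$. Let $o_i$ and $\rho_i\ge0$ be the center and radius of a largest ball in $U_i$, and put

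$$x_i=w_i+\min\{1,\rho_i\}(o_i-w_i).$$

Once a zero subgradient is returned at an iterate, repeat that iterate forever. This is admissible, since from then on $\gamma_i=\beta_i=f^*$.

## 4. CONVERGENCE OF THE ITERATES

We begin with the lower bound. All lemmas and proofs are in the Appendix.

**Theorem 1.** *Let $n\ge2$, let $D$ be a convex body, and let $\alpha_0<\beta_{-1}$. Suppose that $\overline\lambda<1-2^{1-n}$. Then for every implementation, with or without discarding, there are a convex $1$-Lipschitz function $f$ with $\alpha_0<f^*<\beta_{-1}$ and an oracle for it such that the method never stops and $\{z_k\}$ has at least two limit points. In particular, $\{x_i\}$ does not converge.*

The bound on $\overline\lambda$ cannot be relaxed.

**Theorem 2.** *Let $\lambda_i\equiv\lambda\in(0,1)$ and $\lambda\ge1-2^{1-n}$. Then the method without discarding, with the halving rule, converges on every problem* (1).

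Thus, for $n\ge2$, an implementation that converges on every problem in $R_n$ exists if and only if $\overline\lambda\ge1-2^{1-n}$. Above this value no special rule is needed.

**Theorem 3.** *Let $1-2^{1-n}<\lambda<1$. Then the classical level method converges on every problem* (1).

For example, the value $\lambda=1/(2+\sqrt2)$, which minimizes the standard efficiency estimate [1, 2], fails to guarantee convergence already in the plane. For $\lambda=0.99$, the classical method converges on every problem when $n\le7$ and fails on some problem for each $n\ge8$. No fixed $\lambda$ works in all dimensions.

## 5. CONCLUSION

For $\overline\lambda<1-2^{1-n}$, the convergence to the solution set proved in [3] cannot be strengthened to convergence to a point by any deterministic choice of iterates, tolerances, and discarded cuts. For all other values of $\overline\lambda$ it can. The classical level method has the same threshold.

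We have not determined whether the classical method always converges at $\lambda=1-2^{1-n}$ exactly. Our positive results assume that all cuts are kept, and the functions in the lower bound are nonsmooth.

## APPENDIX

**The adversary.** For Lemma 1 and Theorem 1, put $\theta=1-\overline\lambda$. After translating the variables and the function values, we may assume that $0\in\operatorname{int}D$ and $\alpha_0<0<\beta_{-1}$. Write $x=(\xi,u)$ with $\xi\in R_{n-1}$.

A *state* consists of a function $F$ and a finite initial part of the run, subject to two conditions.

- $F$ is a maximum of finitely many $1$-Lipschitz affine functions, called *pieces*, and $\min_DF<0$.
- Each oracle call made so far, at a point $x$, has been answered by the value $F(x)>0$ and the gradient of a piece active at $x$. Repeated calls receive the same answer.

An *extension* adds pieces without changing earlier answers and continues the run. We start from $F\equiv-1$ and the empty run. Every cut is a piece, so $\gamma_i<0$ and the stopping test never succeeds.

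An infinite chain of extensions defines $f$ as the supremum of zero and all the pieces. This function is finite, convex, and $1$-Lipschitz, and all the answers are valid for it. The nested compact sets $\{x\in D:F(x)\le0\}$ have a common point, so $f^*=0$. Hence (2) applies to the resulting run.

A finite set $V\subset R_{n-1}$ is *protected* in a state if there is a number $b$ such that $(v,b)\in\operatorname{int}D$ and $F(v,b)<0$ for all $v\in V$. Functions of $\xi$ are also regarded as functions of $x$.

**Lemma 1.** *Let $V$ be protected, let $v\in V$, and let $\varphi$ be an affine function of $\xi$ that is positive on $V$. For every $t<\theta$ there is an extension in which $V$ is protected and some new point $z_k$ satisfies $\varphi(z_k)>t\varphi(v)$.*

**Proof of Lemma 1.** Normalize $\varphi(v)=1$. Choose $0<\vartheta<\theta$ and $0<\eta<\min_V\varphi$ with $t+2\eta\le\vartheta$. Choose $b_0$ and $h_0>0$ such that $V\times[b_0-h_0,b_0+h_0]$ lies in $\operatorname{int}D$ and $F<0$ on it. Put $h_j=q^jh_0$, where $0<q<1$ and

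$$2(q^{-1}-1)(\eta+\max_D|\varphi|)\le\eta.$$

We successively add to $F$ the two pieces of each function

$$p_j(\xi,u)=m_j\bigl(|u-b_j|-h_j\varphi(\xi)\bigr),\qquad j=0,1,\dots,$$

where $|b_j-b_{j-1}|\le\eta(h_{j-1}-h_j)$ and $0<m_j\le m_{j-1}/2$ for $j\ge1$. Each $m_j>0$ is taken so small that $p_j$ is $1$-Lipschitz and is less than $F$ at all points already answered.

Before answering a call at $(\xi,u)$, we add at least one such function and continue until $F(\xi,u)>0$. This takes finitely many additions, since we can make $b_j\ne u$ and then keep $b_j$ constant while $h_j\to0$. For $j'\ge j$ we have $|b_{j'}-b_j|\le\eta h_j$. Since $\eta<\min_V\varphi$, the set $V$ stays protected, with the latest $b_j$ as its height.

Continue forever and put $b=\lim b_j$. Every minimizer of the resulting $f$ satisfies $p_j\le0$ for all $j$, and hence has $u=b$. By (2), the last coordinate of $z_k$ tends to $b$. It suffices to find a new $z_k$ with $\varphi(z_k)>t$, since we can then truncate the construction.

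First suppose that the cut at an iterate $x$ is a piece of $p_j$ with $j\ge1$. Then $p_{j-1}(x)\le p_j(x)=f(x)$ and $f(x)>0$, so

$$\frac{f(x)}{m_j}\le\frac{p_{j-1}(x)}{m_{j-1}}+(h_{j-1}-h_j)(\eta+\max_D|\varphi|)\le\frac{f(x)}{2m_j}+\frac{\eta h_j}{2}.$$

Consequently, at any iteration $i$ at which this cut is stored,

$$\beta_i\le\eta m_jh_j.\tag{A.1}$$

Since $\gamma_i<0$ and $\gamma_i\to0$, we have $\gamma_i>\gamma_{i-1}$ infinitely often. At such an iteration $\gamma_i=\min_Df_i$, and this equality persists as long as no cut is discarded. It therefore holds at infinitely many iterations $i$ at which $x_i$ is one of the points $z_k$.

Take such an $i$, write $x_i=(\xi,u)$, and suppose that $\varphi(\xi)\le t$. Put

$$x^+=\bigl(v,\ b+(u-b)/\vartheta\bigr).$$

For large $i$, this point is close to $(v,b)$ and $\gamma_i$ is close to zero. Hence $x^+\in D$, and the original pieces of $F$ and those of $p_0$ are all less than $\gamma_i$ at $x^+$.

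Any other stored cut has the form $c=m_j(\pm(u-b_j)-h_j\varphi)$ with $j\ge1$. It satisfies $c(x_i)\le l_i\le\theta\gamma_i+\beta_i$. By (A.1),

$$\begin{aligned}\vartheta c(x^+)&=c(x_i)+m_j\bigl(\pm(1-\vartheta)(b_j-b)+h_j(\varphi(\xi)-\vartheta)\bigr)\\&\le\theta\gamma_i+m_jh_j(2\eta+t-\vartheta)\le\theta\gamma_i<\vartheta\gamma_i.\end{aligned}$$

Thus $f_i(x^+)<\gamma_i=\min_Df_i$, a contradiction. ∎

**Proof of Theorem 1.** Suppose that $\{z_k\}$ converges for every infinite chain of extensions. We prove the following claim by induction on $r=0,\dots,n-1$.

*The conclusion of Lemma 1 holds for every $t<2^r\theta$, provided that the last $r$ coordinates of $\xi$ vanish on $V$ and $\varphi$ does not depend on them.*

For $r=0$ this is Lemma 1. Assume the claim for $r<n-1$, and let $V,v,\varphi,t$ satisfy its hypotheses for $r+1$, with $\varphi(v)=1$. Let $\zeta$ be coordinate number $n-1-r$ and let $e$ be its unit vector. Choose $t'<2^r\theta$ and $\eta\in(0,1)$ with $t'(2-\eta)>t$.

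For small $h>0$, the set $V'=V\cup\{v^+,v^-\}$, where $v^\pm=v\pm he$, is protected. The functions

$$\varphi^\pm=\varphi\pm(1-\eta)\zeta/h$$

are positive on $V'$. Indeed, they equal $\varphi$ on $V$, while $\varphi^\pm(v^\pm)=2-\eta$ and $\varphi^\pm(v^\mp)=\eta$.

Apply the claim for $r$, with the set $V'$ and the number $t'$, alternately to $(v^+,\varphi^+)$ and $(v^-,\varphi^-)$ forever. The limit $\bar z$ of $\{z_k\}$ satisfies both inequalities $\varphi^\pm(\bar z)\ge t'(2-\eta)$. Averaging them gives $\varphi(\bar z)>t$. Hence a new $z_k$ with $\varphi(z_k)>t$ appears after finitely many applications, at which stage $V$ is still protected. This proves the claim for $r+1$.

Now use the claim for $r=n-1$ in the initial state, with $V=\{0\}$, $\varphi\equiv1$, and $t=1<2^{n-1}\theta$. It yields $1>1$. So $\{z_k\}$ fails to converge for some chain. Being bounded, it has at least two limit points. ∎

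**Proof of Theorem 2.** Assume that the run is infinite and that no zero subgradient is returned at an iterate. The sets $P_i$ converge in the Hausdorff metric to $P_\infty=\bigcap_iP_i$.

Suppose that $P_\infty$ has interior points. By (3), the radii $\rho_i$ are bounded away from zero. The ball of radius $\min\{1,\rho_i\}\rho_i$ about $x_i$ lies in $U_i\subset P_i$, so $x_i\in\operatorname{int}P_\infty$ for large $i$. But $c_i\le\beta_{i+1}\le c_i(x_i)$ on $P_\infty$. This forces $a_i=0$, contrary to the assumption.

Thus $\dim P_\infty\le n-1$, $\rho_i\to0$, and $x_i-w_i\to0$. Consider one of the halvings, and suppose that its input sets converge to a set $S$. If $S$ is a point, the output sets converge to that point.

Otherwise, a coordinate newly selected at a sufficiently late iteration has width on $S$ at least three quarters of the largest one, and it is never abandoned. The selected coordinate therefore stabilizes, and its width on $S$ is positive. The limiting hyperplane has points of $S$ strictly on both sides. Hence the output sets converge to the section of $S$ by this hyperplane, which has dimension $\dim S-1$.

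After $n-1$ halvings the limit is a point. So $\{w_i\}$ and $\{x_i\}$ converge. ∎

The next three lemmas construct slowly moving reference points for the projection rule.

**Lemma 2.** *Let $0<\varkappa<1/2$, and let $\{P_i\}$ be a decreasing sequence of convex bodies in $R_n$. There are chains*

$$P_i=S_i^n\supset S_i^{n-1}\supset\dots\supset S_i^0=\{w_i\}$$

*with $\sum_i\|w_{i+1}-w_i\|<\infty$, in which $S_i^{j-1}$ is a $\varkappa$-deep section of $S_i^j$. This section is obtained by fixing a coordinate whose width on $S_i^j$ is at least $\operatorname{diam}S_i^j/(2\sqrt n)$.*

**Proof of Lemma 2.** Consider a finite or infinite decreasing sequence of $j$-dimensional compact convex sets in a flat parallel to $j$ coordinate axes. We show by induction on $j$ that it has such chains with $\sum\|w_{i+1}-w_i\|\le C_jW$. Here $W$ is the sum of the coordinate widths of the first set. The case $j=0$ is trivial.

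Put $\epsilon=1/2-\varkappa$. Take a widest coordinate of the first set, with range $[a,b]$, and fix it at $(a+b)/2$. Keep this hyperplane while the width in that coordinate is at least $(1-\epsilon)(b-a)$. During this period the sections are nested, $(j-1)$-dimensional, and $\varkappa$-deep, and the width requirement holds. Apply the induction hypothesis to them. When the period ends, start again with the current set.

The movement in the first period, including the jump to the next one, is at most $(C_{j-1}+1)W$. Each completed period multiplies the sum of the widths by at most $1-\epsilon/n$. So we may take $C_j=(C_{j-1}+1)n/\epsilon$. ∎

**Lemma 3.** *Every planar convex body $S$ has a $1/4$-deep point $o$ with the following property. For each $A\in S$ there are $B_1,B_2\in S$ such that $\langle B_1-A',B_2-A'\rangle\le0$, where $A'=2o-A$.*

**Proof of Lemma 3.** For a unit vector $v$, let $o(v)$ be the center of the circumscribed rectangle with a side parallel to $v$. Let $m(v)$ be the midpoint of the chord of $S$ on the line through $o(v)$ parallel to $v$. This line meets the interior of $S$, so $\langle m(v)-o(v),v\rangle$ is a continuous function of $v$. It is odd, so it vanishes for some $v$. Take $o=o(v)=m(v)$. The chord is $1/2$-deep in $S$, so $o$ is $1/4$-deep.

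The point $A'$ lies in the rectangle. If $A'\in S$, take $B_1=A'$. Otherwise use coordinates with origin $A'$ and axes parallel to the sides. Orient the axes so that some linear function with nonnegative coefficients is positive on $S$.

Since $S$ touches all four sides, it contains a point $B_1$ with nonpositive first coordinate and a point $B_2$ with nonpositive second coordinate. Their other coordinates must be positive. Hence $\langle B_1,B_2\rangle\le0$. ∎

Call $(o,r)$, where $o\in P$ and $r>0$, a *$(\tau,C)$-center* of a convex body $P$ if the following hold for all $y\in P$ and all affine functions $\varphi,\psi$ that are nonnegative on $P$:

$$\tau\varphi(y)\le2\varphi(o),\qquad r\|\nabla\varphi\|\le C\varphi(o),\tag{A.2}$$

$$\tau\varphi(y)>\varphi(o),\ \ \tau\psi(y)>\psi(o)\quad\Longrightarrow\quad\varphi(y)\psi(y)\le Cr^2\langle\nabla\varphi,\nabla\psi\rangle.\tag{A.3}$$

**Lemma 4.** *For $0<\tau<2^{1-n}$ there is $C=C(n,\tau)$ with the following property. Every decreasing sequence of convex bodies $P_i\subset R_n$ has $(\tau,C)$-centers $(o_i,r_i)$ and points $w_i$ such that $\|o_i-w_i\|\le Cr_i$ and $\sum_i\|w_{i+1}-w_i\|<\infty$.*

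**Proof of Lemma 4.** Choose $0<\varkappa<1/2$ with $\delta=\varkappa^{n-1}-\tau>0$. Apply Lemma 2 and omit the index $i$. Put $d_j=\operatorname{diam}S^j$, $d_{n+1}=\infty$, and $r=d_1$. Number the coordinates so that $S^{j-1}$ is obtained by fixing coordinate $j$, and let $v_j\in S^j-S^j$ realize the width in that coordinate.

The matrix with columns $v_j/d_j$ is triangular. Its entries have modulus at most $1$, and its diagonal entries have modulus at least $1/(2\sqrt n)$. So its inverse is bounded in terms of $n$.

Let $\pi_k$ be the orthogonal projector onto the orthogonal complement of $v_{k+1},\dots,v_n$. If $\varphi\ge0$ on $P$, then $|\langle\nabla\varphi,v_j\rangle|\le\max_P\varphi$ for every $j$. Therefore, with some $C_0=C_0(n)\ge1$,

$$\|\nabla\varphi-\pi_k\nabla\varphi\|\le C_0\max_P\varphi\,/\,d_{k+1},\qquad 0\le k\le n.\tag{A.4}$$

Put $\Lambda=8C_0/\delta$, and let $k\ge1$ be the least index with $d_{k+1}\ge\Lambda d_k$. Choose $o$ as follows.

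- If $k=1$, take the midpoint of $S^1$.
- If $k=2$, take the point of $S^2$ whose image under $\pi_2$ is given by Lemma 3 for $\pi_2S^2$. The map $\pi_2$ is injective on the plane of $S^2$, because $v_1,\dots,v_n$ are independent.
- If $k\ge3$, take the centroid of $S^3$. We use the classical fact that the centroid of an $m$-dimensional convex body is $1/(m+1)$-deep in it [9].

In all cases $\|o-w\|\le\Lambda^2r$, and $o$ is $\varkappa^{n-1}/2$-deep in $P$. Together with (A.4) for the index $0$, this proves (A.2). If $k\ge3$, then $o$ is even $\varkappa^{n-1}$-deep, and the premise of (A.3) never holds.

Let $k\le2$, and let $y,\varphi,\psi$ satisfy that premise. Normalize $\varphi(y)=\psi(y)=1$. Both functions are less than $\tau$ at $o$, so both are less than $2$ on $P$ by (A.2). Put $g=\pi_k\nabla\varphi$ and $g'=\pi_k\nabla\psi$. By (A.4),

$$\|\nabla\varphi-g\|\le\frac{\delta}{4d_k},\qquad\|\nabla\psi-g'\|\le\frac{\delta}{4d_k}.\tag{A.5}$$

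Since $S^k$ is $\varkappa^{n-k}$-deep, it contains a point $A$ at which both functions are at least $\varkappa^{n-k}$.

If $k=1$, both functions increase by at least $\delta$ from $o$ to $A$. By (A.5), both $g$ and $g'$ have inner product at least $\delta/2$ with $\pi_1(A-o)$. These three vectors are collinear, so $\langle g,g'\rangle\ge\delta^2/(4d_1^2)$.

If $k=2$, both functions are at most $2\tau-\varkappa^{n-2}\le-2\delta$ at $A'=2o-A$. Lemma 3 gives $B_1,B_2\in S^2$ such that the vectors $u_j=\pi_2(B_j-A')$ satisfy $\langle u_1,u_2\rangle\le0$. Since $\|B_j-A'\|\le2d_2$, (A.5) gives

$$\langle g,u_j\rangle\ge\delta,\qquad\langle g',u_j\rangle\ge\delta,\qquad j=1,2.$$

In particular, $u_1,u_2$ form a basis of the range of $\pi_2$. The inverse of their Gram matrix has nonnegative entries, and its first diagonal entry is at least $\|u_1\|^{-2}$. Hence $\langle g,g'\rangle\ge\delta^2/(4d_2^2)$.

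In both cases, (A.5) and $d_k\le\Lambda r$ yield

$$\langle\nabla\varphi,\nabla\psi\rangle\ge\frac{\delta^2}{4d_k^2}-\frac{\delta^2}{16d_k^2}\ge\frac{\delta^2}{8\Lambda^2r^2}.$$

This proves (A.3). ∎

**Blocks of iterations.** From now on, consider an infinite run of the classical method with $\theta=1-\lambda<2^{1-n}$. By (2), all its limit points lie in $X^*$.

If $\gamma_i=f^*$ for some $i$, then $X^*\subset U_j$ for all $j\ge i$. The distance to each solution is then nonincreasing, and the run converges. We therefore assume that $\gamma_i<f^*$ for all $i$. By (2), $\gamma_i=\min_Df_i$ for all large $i$, and we consider only such indices.

Passing to the affine hull of $D$, which preserves the hypothesis on $\theta$, we may assume that $D$ is a convex body. Then

$$\Delta_i=\beta_i-\gamma_i>0,\qquad l_i=\beta_i-\theta\Delta_i,$$

and each $P_i$ is a convex body.

Fix $\theta<\tau<\tau'<2^{1-n}$ and apply Lemma 4 with $\tau'$. Fix $p\in X^*$ and $0<\eta\le\theta/4$ with $(1-\eta)^2\tau'\ge\tau$. Below, $C$ denotes positive constants that depend only on $n,\theta,\tau,\tau'$, and not on $\eta$ or $p$. The number $\eta$ will be taken small in terms of these constants.

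Divide the indices into consecutive *blocks*. For the block starting at $s$, put

$$o=(1-\eta)o_s+\eta p,\qquad r=r_s.$$

The block consists of all $i\ge s$ such that $\eta o+(1-\eta)P_s\subset P_i$.

Let $i$ be in this block, and let $\varphi$ be affine and nonnegative on $P_i$. Then

$$\tilde\varphi=\varphi+\frac{\eta}{1-\eta}\varphi(o)\ge0\quad\text{on }P_s.\tag{A.6}$$

Moreover, $\tilde\varphi\ge\varphi$ and $\tilde\varphi(o_s)\le\tilde\varphi(o)/(1-\eta)=\varphi(o)/(1-\eta)^2$. Apply the center properties of $(o_s,r_s)$ to such shifted functions. It follows that **(A.2) and (A.3) hold for $(o,r)$, with the parameter $\tau$, for all $y\in P_s$ and all affine $\varphi,\psi$ nonnegative on $P_i$.**

For $i$ in the block, put

$$e_i=x_i-x_{i-1},\qquad E_i=\|x_i-o\|^2-\|x_{i-1}-o\|^2,\qquad\omega_i=\frac{\max\{0,\,l_{i-1}-l_i\}}{\Delta_i}.$$

**Lemma 5.** *If $o\in U_i$, then $E_i\le0$. In all cases,*

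$$E_i\le Cr^2,\tag{A.7}$$

$$E_i\le Cr^2\omega_i-r\|e_i\|/C.\tag{A.8}$$

**Proof of Lemma 5.** The first assertion is a standard property of projections. Since $f_i(y_i)<l_i$, the Slater condition holds, and

$$-e_i=\sum_{j<i}t_ja_j+\nu.$$

Here $t_j\ge0$, $t_j(c_j(x_i)-l_i)=0$, and $\nu$ is an outer normal to $D$ at $x_i$, possibly zero. Define

$$\varphi_0=t_{i-1}(\beta_i-c_{i-1}),\qquad\varphi_1=\sum_{j<i-1}t_j(\beta_i-c_j)+\langle\nu,x_i-\cdot\,\rangle,\qquad\varphi=\varphi_0+\varphi_1.$$

These functions are nonnegative on $P_i$, and $\nabla\varphi=e_i$. Since $c_j(y_i)\le\gamma_i$, we have $\varphi_m(x_i)\le\theta\varphi_m(y_i)$ for $m=0,1$. Since $\beta_i\le f(x_{i-1})$, we have $\varphi_0(x_{i-1})\le0$. Finally, $x_{i-1}\in U_{i-1}$ gives

$$\langle\nabla\varphi_1,e_i\rangle\le(l_{i-1}-l_i)\sum_{j<i-1}t_j\le\omega_i\varphi_1(y_i).$$

To prove (A.7), write $E_i=2\varphi(x_i)-2\varphi(o)-\|e_i\|^2$. If $\tau\varphi(y_i)\le\varphi(o)$, this is nonpositive. Otherwise (A.3) with $\psi=\varphi$ gives $\varphi(y_i)\le Cr\|e_i\|$. Then $E_i\le2Cr\|e_i\|-\|e_i\|^2\le C^2r^2$.

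To prove (A.8), put $\psi=\varphi_1+\mu\varphi_0$, where $\mu$ is the least number in $[0,1]$ for which $\langle\nabla\psi,e_i\rangle\ge0$. It exists because $\mu=1$ has this property. Then $0\le\psi\le\varphi$ on $P_i$. Either $\mu=0$ or $\langle\nabla\psi,e_i\rangle=0$, so

$$0\le\langle\nabla\psi,e_i\rangle\le\omega_i\psi(y_i).$$

Also $\varphi(x_{i-1})\le\psi(x_{i-1})\le\psi(x_i)\le\theta\psi(y_i)$. Consequently,

$$E_i=\varphi(x_i)+\varphi(x_{i-1})-2\varphi(o)\le\theta(\varphi+\psi)(y_i)-2\varphi(o).$$

Suppose that $\tau\varphi(y_i)\le\varphi(o)$ or $\tau\psi(y_i)\le\psi(o)$. Then $\tau(\varphi+\psi)(y_i)\le2\varphi(o)$. In the first case this follows from $\psi\le\varphi$. In the second, write $\varphi+\psi=(\varphi-\psi)+2\psi$ and apply (A.2) to $\varphi-\psi$. Thus $E_i\le-2(1-\theta/\tau)\varphi(o)$.

If neither inequality holds, (A.3) gives $\varphi(y_i)\le Cr^2\omega_i$, so $E_i\le Cr^2\omega_i-2\varphi(o)$.

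In each case, (A.8) follows from $\varphi(o)\ge r\|e_i\|/C$. ∎

Call $i$ a *renewal* if $f_i(o)>f_{i-1}(o)$. At a renewal, $f_i(o)=c_{i-1}(o)$.

**Lemma 6.** *If $\eta$ is sufficiently small, then every block is finite, and for any indices $s_1\le t$ in one block,*

$$\|x_t-o\|\le\|x_{s_1-1}-o\|+Cr.\tag{A.9}$$

**Proof of Lemma 6.** Let $N$ be the number of renewals in $(s_1,t]$. We prove that

$$\sum_{i=s_1}^tE_i\le(C-N/C)\,r^2,\tag{A.10}$$

which implies (A.9).

Put $B=\beta_t$ and $G_i=B-f_i(o)$. Then $0\le G_i\le\Delta_i$, and $G_i$ changes only at renewals. Each function $B-c_j$, $j<t$, is nonnegative on $P_t$. Applying (A.2) to a cut of $f_i$ that is active at $o$, with $y=y_i$, gives

$$\tau(B-\gamma_i)\le2G_i.\tag{A.11}$$

We also use $l_{i-1}-l_i\le\beta_{i-1}-\beta_i$, which holds because $\gamma_i$ is nondecreasing.

*Before the first renewal.* Bound $E_{s_1}$ by (A.7). On the following steps before the first renewal, $G_i$ equals a constant $G$. These steps contribute nonpositive terms until the first index $i_0$, if there is one, with $o\notin U_{i_0}$. At that index $B\ge f_{i_0}(o)>l_{i_0}$, so $\lambda\Delta_{i_0}<B-\gamma_{i_0}$. By (A.11), $G>0$ and

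$$\beta_{i_0}-B\le\Delta_{i_0}\le CG.$$

Bound $E_{i_0}$ by (A.7). For the remaining steps $\omega_i\le(\beta_{i-1}-\beta_i)/G$, so their $\omega_i$ sum to at most $C$. By (A.8), this whole part contributes at most $Cr^2$.

*From the first renewal on.* At a renewal $i$, apply (A.6) to $B-c_{i-1}$ at the point $x_{i-1}\in P_s$. This gives

$$\beta_i-B\le f(x_{i-1})-B\le2\eta G_i.$$

The inequality $\beta_i-B\le2\eta G_i$ persists until the next renewal. Therefore the $\omega$-values of the steps after a renewal and before the next one sum to at most $2\eta$. Using (A.7) for the first renewal, we see that it contributes at most $Cr^2$ together with the steps that follow it.

At any later renewal $i$ we have $\beta_{i-1}-\beta_i\le2\eta\Delta_{i-1}$. Moreover,

$$l_{i-1}-l_i=(\beta_{i-1}-\beta_i)-\theta(\Delta_{i-1}-\Delta_i).$$

If this is positive, then $\Delta_i\ge\Delta_{i-1}/2$, because $\eta\le\theta/4$. Hence $\omega_i\le4\eta$.

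Such a step is also long. The function $\beta_i-c_{i-1}$ is nonnegative on $P_i$ and at most $\Delta_i$ at $o$, so $r\|a_{i-1}\|\le C\Delta_i$ by (A.2). On the other hand,

$$c_{i-1}(x_{i-1})-c_{i-1}(x_i)\ge\beta_i-l_i=\theta\Delta_i.$$

Thus $\|e_i\|\ge r/C$. By (A.8), this renewal and the steps before the next one contribute at most $(6\eta C-1/C)r^2$. For small $\eta$ this is at most $-r^2/(2C)$, which proves (A.10).

*Finiteness.* The left side of (A.10) is at least $-(\operatorname{diam}D)^2$. An infinite block would therefore contain only finitely many renewals, and $f_i(o)$ would eventually be constant. Since $f_i(o)\ge\gamma_i\to f^*$, this constant would be at least $f^*$. Fix a large $i$ and let $t\to\infty$ in (A.11). As $\beta_t\to f^*$, we obtain $\gamma_i\ge f^*$, contrary to our assumption. ∎

**Proof of Theorem 3.** We first show that the numbers $r$ are summable over the blocks. Let consecutive blocks start at $s$ and $s'$. Some point $q\in\eta o+(1-\eta)P_s$ lies outside $P_{s'}$. By separation, there is an affine function $\varphi$ with $\min_{P_s}\varphi=0$ and $\varphi>\varphi(q)$ on $P_{s'}$. By (A.2),

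$$\varphi(q)\ge\eta\varphi(o)\ge\rho\max_{P_s}\varphi,\qquad\rho=\eta\tau/2.$$

If $y$ minimizes $\varphi$ on $P_s$, the set $(1-\rho)y+\rho P_s$ therefore lies in $P_s\setminus P_{s'}$. Hence

$$\operatorname{vol}P_{s'}\le(1-\rho^n)\operatorname{vol}P_s.$$

The second inequality in (A.2) shows that $P_s$ contains a ball of radius $r/C$. So the numbers $r$ are bounded by a decreasing geometric sequence.

By Lemma 4, the points $o$ of successive blocks now form a sequence of finite length. Its limit is

$$o(p)=(1-\eta)w+\eta p,$$

where $w=\lim w_i$ does not depend on $p$. Apply (A.9) block by block, adding the distance between consecutive points $o$ at each change of block. This gives

$$\|x_t-o(p)\|\le\|x_i-o(p)\|+\delta_i\qquad\text{for all }t>i,$$

with $\delta_i\to0$. Therefore $\|x_i-o(p)\|$ converges for every $p\in X^*$.

Let $x'$ and $x''$ be limit points of the run. They belong to $X^*$, and they are equidistant from $o(p)$ both for $p=x'$ and for $p=x''$. Subtracting the two equalities of squared distances gives

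$$0=\langle x'-x'',\,o(x')-o(x'')\rangle=\eta\|x'-x''\|^2.$$

So the bounded sequence $\{x_i\}$ has exactly one limit point, and it converges. ∎

## REFERENCES

1. Lemaréchal, C., Nemirovskii, A., and Nesterov, Yu., New Variants of Bundle Methods, *Math. Program.*, 1995, vol. 69, pp. 111–147.
2. Nesterov, Yu., *Introductory Lectures on Convex Optimization: A Basic Course*, Boston: Kluwer, 2004.
3. Zabotin, I.Ya. and Yarullin, R.S., Cutting-Plane Method Based on Epigraph Approximation with Discarding the Cutting Planes, *Autom. Remote Control*, 2015, vol. 76, no. 11, pp. 1966–1975.
4. Bello Cruz, J.Y. and de Oliveira, W., Level Bundle-Like Algorithms for Convex Optimization, *J. Global Optim.*, 2014, vol. 59, pp. 787–809.
5. Bolte, J., Combettes, C.W., and Pauwels, E., The Iterates of the Frank–Wolfe Algorithm May Not Converge, arXiv:2202.08711, 2022.
6. Nonconvergent Nesterov Trajectories for Smooth Convex Objectives, arXiv:2612.36924, 2026.
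7. Bansal, N., Böhm, M., Eliáš, M., Koumoutsos, G., and Umboh, S.W., Nested Convex Bodies Are Chaseable, arXiv:1707.05527, 2017.
8. Combettes, P.L., Quasi-Fejérian Analysis of Some Optimization Algorithms, in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, Amsterdam: Elsevier, 2001, pp. 115–152.
9. Bonnesen, T. and Fenchel, W., *Theorie der konvexen Körper*, Berlin: Springer, 1934.
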